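# Square-Root Bounds for Optimal Multi-resolution Quantization of Exponential Sources

Claude

*Autonomous unpublished manuscript*

**Abstract–** Dumitrescu and Wu showed that an optimal $r$-stage multi-resolution quantizer with convex codecells can be designed in $O(rN)$ time for an exponential random variable on $N$ equally spaced symbols, when the distortion is a nondecreasing function of the absolute error. We study how far this bound can be lowered. Suppose that arithmetic is exact and that the distortion of a codecell can be queried at unit cost. We prove that every algorithm, even a randomized one, needs $\Omega(\min\{2^r,\sqrt N\})$ queries in the worst case. We then give a deterministic algorithm that finds an exactly optimal quantizer, in compressed form, in $\min\{\Lambda2^r,\sqrt{\Lambda N},N^{2/3}\}\cdot N^{o(1)}$ time, where $\Lambda\ge1$ measures the dynamic range of the probabilities in bits. The design is thus sublinear for every exponential source, and the exponent $1/2$ is optimal for the class of sources with $\Lambda=N^{o(1)}$. For squared error the queries require no preprocessing. If only single values of the distortion function are available, and the reproduction grid is a fixed refinement of the source grid, the complexity is $\Theta(N)$.

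**Key words:** *Multi-resolution quantization, exponential distribution, convex Monge property, query complexity, sublinear algorithms.*

## 1 Introduction

A multi-resolution quantizer describes a random variable by a binary word, every prefix of which can be decoded. Let $X$ take values in $\mathcal A=\{x_1<\cdots<x_N\}$ with probabilities $p(x_i)$. Let $\mathcal B\supseteq\mathcal A$ be a finite reproduction alphabet, and let $f\ge0$ be nondecreasing. The distortion of the convex codecell $\{x_{a+1},\dots,x_b\}$ is

$$D(a,b]=\min_{y\in\mathcal B}\sum_{i=a+1}^b p(x_i)f(|x_i-y|).$$

A minimizing $y$ is an optimal codeword of the cell.

**Definition 1.** A convex multi-resolution quantizer (MRQ) of rate $r\le\log N$ is obtained from $\mathcal A$ in $r$ stages. Each stage splits every cell into a left and a right part, possibly empty. Given a probability mass function $W$ on the stages, the expected distortion is $\sum_{k=1}^rW(k)D_k$, where $D_k$ is the total distortion of the cells of stage $k$.

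Here $\log$ denotes the binary logarithm. Convexity of the cells can exclude the unrestricted optimum [8]. As in [6], it is assumed throughout.

Dumitrescu and Wu [6] minimized the expected distortion in $O(rN^2)$ time, once the cell distortions are available. For exponential random variables they obtained $O(rN)$ time, which to our knowledge is still the best published bound. Later work on MRQ design includes conditions for the uniqueness of local optima [7] and faster Lloyd iterations [5]. The single-resolution case $W(r)=1$ is a fixed-link path problem with Monge weights, for which Schieber [12] gave an almost linear algorithm and Chi and Lian [3] an $O(N\log N)$ algorithm. Sullivan [13] used memorylessness to design single-resolution quantizers for continuous exponential sources.

An exponential source is specified by a few numbers, and cells of equal length at the same stage can be refined in the same way. So neither the input nor the output forces linear time. We show that $\Omega(\sqrt N)$ queries can be necessary, and that $N^{1/2+o(1)}$ time suffices whenever the ratio of the largest probability to the smallest is at most $2^{N^{o(1)}}$. For arbitrary ratios we obtain $N^{2/3+o(1)}$.

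Several of our tools have precedents. The lower bound is a block sensitivity argument in the sense of Nisan [11]. The algorithm starts from a discrete form of the classical link between homogeneity, submodularity and convexity (see [10]). It merges piecewise linear functions, as is done for series-parallel flows [1]. Hochbaum and Shanthikumar [9] refine such approximations for objectives that are convex in the integer variables, whereas ours becomes convex after an exponential change of variables. Dong *et al.* [4] minimize decomposable convex functions with nearly linearly many queries, but their bound depends on the accuracy. We need an exact optimum, and our queries have unequal costs. To handle the costs we use balanced spending, an idea from the work of Charikar *et al.* [2] on priced information.

Section 2 specifies the model and states the results. Section 3 proves the lower bound. Section 4 develops the convexity property, and Section 5 uses it to optimize several consecutive stages with few evaluations. Section 6 applies that procedure recursively. Section 7 treats the case in which cell distortions must be computed from $f$.

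## 2 Problem Formulation

We adopt the assumptions of [6, Section 7]. After a change of scale, $x_i=i$, and $\mathcal B$ is the grid of step $1/m$ in $[1,N]$ for a positive integer $m$. The probabilities are proportional to $q^i$, where $q=e^\lambda\ne1$. By reflecting the alphabet we may assume $q<1$. We omit the normalizing constant and put

$$\Lambda=\max\{1,\;N\log(1/q)\},\qquad d(\ell)=D(0,\ell].$$

We use three known facts. First, $D(a,b]=q^ad(b-a)$ [6, (52)]. Second, $D$ satisfies the convex Monge condition ([14], [6, Section 4]):

$$D(a,b]+D(a',b']\le D(a,b']+D(a',b],\qquad a<a'\le b<b'. \tag{1}$$

Third, put $W(0)=0$, $E_0=W(r)d$ and

$$E_k(\ell)=W(r-k)d(\ell)+\min_{0\le\xi\le\ell}\{E_{k-1}(\xi)+q^\xi E_{k-1}(\ell-\xi)\}. \tag{2}$$

Then the minimal expected distortion is $E_r(N)$. All values $E_k(\ell)$ with $\ell\le n_0$, together with minimizers, can be tabulated in $O(rn_0)$ time [6, (58)–(60)].

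A *split table* gives a minimizer $\xi$ of (2) for every pair $(k,\ell)$ reached from $(r,N)$ by following these minimizers. It encodes any symbol in $r$ lookups, and can be expanded into the list of all thresholds in $O(2^r)$ steps.

**Problem 1.** Given $N,r,q$ and $W$, construct a split table. A query returns either a value of $f$, or a value $D(a,b]$ with the largest optimal codeword inside that cell. Queries, comparisons and arithmetic operations on real numbers have unit cost.

For $f(t)=t^p$, with fixed positive integers $p$ and $m$, a query can be answered from scratch in $O(\log^2N)$ operations. Indeed, the sums $\sum_{i\le\ell}i^jq^i$, $j\le p$, can be computed by doubling, and the cost of a cell is convex in its codeword, so binary search applies.

**Proposition 1.** *Let $N$ be sufficiently large, $2\le r\le\log N$, $m=1$ and $\lambda=-1/(2N)$, so that $\Lambda=1$. There is a $W$ with the following property. Any algorithm that, for every nondecreasing $f$, finds the cells of an optimal MRQ with probability at least $2/3$ makes $\Omega(\min\{2^r,\sqrt N\})$ queries in expectation on the input $f(t)=t^2$.*

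**Proposition 2.** *For all $q$, $W$ and nondecreasing $f$, Problem 1 can be solved deterministically in time*

$$\min\{\Lambda2^r,\ \sqrt{\Lambda N},\ N^{2/3}\}\cdot2^{O(\sqrt{\log N\log\log N})}.$$

For the class of sources with $\Lambda=N^{o(1)}$, these bounds agree at every rate up to a factor $N^{o(1)}$.

**Proposition 3.** *Suppose that only values of $f$ can be queried. For fixed $m$, an optimal MRQ and its codewords can be found in $O(N)$ time. For $m=1$ and every $r\ge1$, this task needs $\Omega(N)$ queries in the worst case, even with error probability $1/3$.*

## 3 The Lower Bound

In this section $\mathcal A=\mathcal B=\{1,\dots,N\}$, $q=e^{-1/(2N)}$ and $f_0(t)=t^2$. Thus $0.6<q^i\le1$ for $0\le i\le N$, and $q$ is transcendental. We first show that the cells of an optimal single-resolution quantizer have well separated lengths. We then construct many perturbations of $f_0$, visible to disjoint sets of queries, each of which destroys the optimality of that quantizer.

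The *arms* of a codeword $y$ in the cell $\{1,\dots,\ell\}$ are $a=y-1$ and $b=\ell-y$. Write the centroid of this cell as $(\ell+1)/2-\eta(\ell)$. Its arms are

$$\bar a(\ell)=\frac{\ell-1}2-\eta(\ell),\qquad \bar b(\ell)=\frac{\ell-1}2+\eta(\ell).$$

Both are nondecreasing in $\ell$, because adding a symbol at one end moves the centroid toward that end.

For weights proportional to $e^{\theta i}$, the derivative of the mean with respect to $\theta$ is the variance. When $\lambda\le\theta\le0$, the variance lies between $0.6(\ell^2-1)/12$ and $\ell^2/4$. Integration gives

$$\frac{\ell^2-1}{40N}\le\eta(\ell)\le\frac{\ell^2}{8N}. \tag{3}$$

Under $f_0$, the cost of a codeword is a constant plus the mass of the cell times the squared distance to the centroid. The mass lies in $[0.6\ell,\ell]$.

**Lemma 1.** *There is a constant $C_0$ such that the following holds for $2\le K\le\sqrt N/C_0$. All optimal $K$-cell quantizers for $f_0$ have the same codewords $y_1<\cdots<y_K$. In each of them, the cell lengths $\ell_i$ and arms $a_i,b_i$ satisfy*

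$$\frac N{4K}\le\ell_1<\cdots<\ell_K,\qquad b_i-a_i\ge1000,\qquad b_{i+1}-b_i\ge999 .$$

**Proof.** No cell is empty, since otherwise an end symbol of another cell could be given its own codeword at a strict gain. For any strictly increasing $f$, optimality requires

$$|b_i-a_{i+1}|\le1, \tag{4}$$

since otherwise a boundary symbol is strictly closer to the neighboring codeword. Each $y_i$ is within $1/2$ of its centroid, so $|b_i-a_i-2\eta(\ell_i)|\le1$. Now

$$\ell_{i+1}-\ell_i=2(a_{i+1}-b_i)+(b_i-a_i)+(b_{i+1}-a_{i+1}). \tag{5}$$

Summing absolute values and using (3),

$$\ell_{\max}-\ell_{\min}\le4\sum_i\eta(\ell_i)+4K\le\ell_{\max}/2+4K.$$

For $C_0\ge4$ this yields $\ell_{\min}\ge N/(2K)-4K\ge N/(4K)\ge C_0\sqrt N/4$. By (3), $b_i-a_i\ge C_0^2/320-2$, which is at least $1000$ for large $C_0$. The other inequalities follow from (4) and (5).

The distortion of a quantizer $Q$ is $\sum_x(x-Q(x))^2q^x$. Since $q$ is transcendental, two optimal quantizers give the same integer coefficients. The codewords are exactly the symbols with coefficient zero. □

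Put $j_i=\lfloor(y_{i+1}-y_i)/2\rfloor$. By (4), $b_i\in\{j_i-1,j_i\}$ in every optimal quantizer. Fix $i$ with $2\le i\le K-2$, write $j=j_i$, and let $V_i=\{j-3,\dots,j+137\}$. Let $t_0$ be the mean of $V_i$ under the weights $q^t+q^{-t}$. These weights increase with $t$, so $t_0\ge j+67$. Define

$$f_i=f_0+\Delta,\qquad \Delta(t)=\begin{cases}j(t_0-t),&t\in V_i,\\0,&\text{otherwise.}\end{cases}$$

The function $f_i$ is strictly increasing on the nonnegative integers, which are the only arguments that matter. Indeed, $\Delta$ jumps upward at both ends of $V_i$, and inside $V_i$ the increments of $f_i$ are $2t-1-j>0$. Also put

$$Z_i=\{\ell:\ \bar a(\ell)-500\le j_i\le\bar b(\ell)+500\}.$$

For every optimal quantizer of $f_0$ we have

$$Z_i\subseteq(\ell_{i-1},\ell_{i+2}). \tag{6}$$

To see this, note that $\ell\le\ell_{i-1}$ implies $\bar b(\ell)\le b_{i-1}+1/2<j-500$, while $\ell\ge\ell_{i+2}$ implies $\bar a(\ell)\ge b_{i+1}-3/2>j+500$.

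**Lemma 2.** *(a) A cell whose length is not in $Z_i$ has the same distortion and the same optimal codewords under $f_0$ and $f_i$.*

*(b) No $K$-cell partition is optimal for both $f_0$ and $f_i$.*

**Proof.** Replacing $f_0$ by $f_i$ changes the cost of a codeword $y$ with arms $a,b$ by

$$q^y\Big(\sum_{t\le a}q^{-t}\Delta(t)+\sum_{t\le b}q^t\Delta(t)\Big). \tag{7}$$

This is zero if both arms are below $j-3$. By the choice of $t_0$, it is also zero if both arms are at least $j+137$. Its absolute value is always at most $282\cdot140j<40000j$.

(a) Suppose that $\ell\notin Z_i$ and (7) is nonzero. One arm is at least $j-3$, so the cell has mass at least $j/2$. One arm is below $j+137$. The arms of the centroid are both below $j-500$ or both above $j+500$, so $y$ is at distance at least $363$ from the centroid. Its cost under $f_0$ exceeds the minimum by at least $(j/2)(363^2-1/4)>40000j$. Hence $y$ is optimal under neither function, which proves (a).

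(b) Take a partition that is optimal for $f_0$. In cell $i$, consider the codewords with right arm $b\in[j-4,j+2]$. Their left arms are at most $a_i+4<j-3$. For $b=j-4$, expression (7) vanishes. For $j-3\le b\le j+2$ it is at least $0.6\Delta(j-3)\ge42j$.

The codeword with $b=j-4$ is within $4.5$ of the centroid, and $\ell_i\le2j$. Under $f_0$ its cost therefore exceeds that of any other codeword by at most $40.5j$. It follows that an optimal codeword under $f_i$ has its right arm outside $[j-3,j+2]$, and so differs from $y_i$ by at least $3$.

By (a) and (6), $y_{i-1}$ is still optimal in cell $i-1$. Condition (4) now fails between cells $i-1$ and $i$, so the partition is not optimal for $f_i$. □

**Proof of Proposition 1.** Let $R=\min\{r,\lfloor\log(\sqrt N/C_0)\rfloor\}$, $K=2^R$ and $W(R)=1$. An MRQ is optimal exactly when its stage $R$ is an optimal $K$-cell partition.

Consider the $\lfloor(K-1)/3\rfloor$ indices $i=2,5,8,\dots$ not exceeding $K-2$. Their sets $V_i$ are disjoint by Lemma 1, and their sets $Z_i$ are disjoint by (6). By Lemma 2(a), any one query distinguishes $f_0$ from at most one of these functions $f_i$.

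Run the algorithm on $f_0$ and on $f_i$ with the same random bits. Both runs succeed with probability at least $1/3$. In that event their outputs differ by Lemma 2(b), so the run on $f_0$ made a query that distinguishes the two inputs. Summing over $i$, the expected number of queries on $f_0$ is at least $\lfloor(K-1)/3\rfloor/3$. □

Only finitely many inputs and partitions are involved, so the proof also applies to all strictly positive weights sufficiently close to this $W$. Moreover, the $K$ lengths in Lemma 1 are distinct. Hence the split table has $\Omega(K)$ entries even if the distortion is known in advance to be squared error.

## 4 Convexity from the Monge Property

Call a function $g$ on $\{0,\dots,n\}$ *$q$-convex* if the piecewise linear function through the points $(q^\ell,g(\ell))$ is convex. Equivalently, $q^{-\ell}(g(\ell+1)-g(\ell))$ is nondecreasing. Taking $(a,a',b,b')=(0,1,\ell,\ell+1)$ in (1) gives

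$$d(\ell+1)-d(\ell)\ge q\,(d(\ell)-d(\ell-1)),$$

so $d$ is $q$-convex. No convexity of $f$ is needed.

We store a $q$-convex function as the list of its corners. Define

$$g^*(\sigma)=\min_\ell\{g(\ell)+\sigma q^\ell\},$$

and let $I_g(\sigma)$ be the set of minimizers. The map $g^*$ is a continuous increasing bijection of $\mathbf R$. The function $g$ is $q$-convex exactly when every $\ell$ belongs to some $I_g(\sigma)$. For $g_0,g_1$ on $\{0,\dots,n\}$, define on $\{0,\dots,2n\}$

$$(g_0\otimes g_1)(\ell)=\min_{\xi+\zeta=\ell}\{g_0(\xi)+q^\xi g_1(\zeta)\}.$$

**Lemma 3.** *If $g_0,g_1$ are $q$-convex with $p_0,p_1$ linear pieces, then $g_0\otimes g_1$ is $q$-convex with at most $p_0+p_1$ pieces, and can be computed in $O(p_0+p_1)$ time. Moreover,*

$$(g_0\otimes g_1)^*=g_0^*\circ g_1^*,\qquad I_{g_0\otimes g_1}(\sigma)=I_{g_0}(g_1^*(\sigma))+I_{g_1}(\sigma). \tag{8}$$

**Proof.** To obtain (8), minimize $g_0(\xi)+q^\xi(g_1(\zeta)+\sigma q^\zeta)$ first over $\zeta$ and then over $\xi$.

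As $\sigma$ increases, each of the two sets on the right of (8) moves from $\{0\}$ to $\{n\}$. It is a singleton except at one value of $\sigma$ per linear piece, where it is the whole integer interval between its previous and next values. Their sum therefore sweeps through all of $\{0,\dots,2n\}$, and changes at most $p_0+p_1$ times. The sweep is carried out by merging the two lists of corners. □

By (2) and induction, every $E_k$ is $q$-convex.

We now unfold $h$ steps of (2), where $1\le h\le k$. Take a complete binary tree of height $h$, in which node $v$ has children $v0$ and $v1$. A *layout* of length $n$ assigns integers $\ell_v\ge0$ to the nodes, with $\ell_{\rm root}=n$ and $\ell_v=\ell_{v0}+\ell_{v1}$. Its offsets are $s_{\rm root}=0$, $s_{v0}=s_v$ and $s_{v1}=s_v+\ell_{v0}$.

Put $g_v=W(r-k+t)d$ at depth $t<h$, and $g_v=E_{k-h}$ at the leaves. Then $E_k(n)$ is the minimum over all layouts of

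$$F(\ell)=\sum_vq^{s_v}g_v(\ell_v).$$

An optimal layout supplies a minimizer of (2) at each internal node.

A *mesh* is a set $S\subseteq\{0,\dots,n\}$ containing $0$ and $n$. Let $\tilde g_v$ agree with $g_v$ on $S$ and be affine in $q^\ell$ between consecutive mesh points. It is $q$-convex and at least $g_v$, and it does not increase when $S$ grows. Let $\tilde F$ be the objective obtained from the functions $\tilde g_v$.

**Lemma 4.** *From the values of the $g_v$ on $S$ one can compute, in time polynomial in $2^h$, $|S|$ and $\log N$, a layout minimizing $\tilde F$ and numbers $\alpha_v,\gamma_v$ with the following properties. The $q$-convex functions*

$$\beta_v(x)=g_v(x)-\alpha_v+\gamma_vq^x$$

*are nonnegative on $S$, and every layout satisfies*

$$F(\ell)-\min\tilde F=\sum_vq^{s_v}\beta_v(\ell_v). \tag{9}$$

*If $\ell$ is any minimizer of $\tilde F$, then $\beta_v$ vanishes at the largest mesh point not exceeding $\ell_v$.*

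**Proof.** Working upward, compute $G_v=\tilde g_v$ at the leaves and $G_v=\tilde g_v+G_{v0}\otimes G_{v1}$ elsewhere, restricted to $\{0,\dots,n\}$. By Lemma 3, each has at most $2^{h+1}|S|$ pieces.

Working downward, we choose $\ell_v$ and $\sigma_v$ with $\ell_v\in I_{G_v}(\sigma_v)$, starting from $\ell_{\rm root}=n$. Write $\tau_v=G_v^*(\sigma_v)$. At a leaf put $\gamma_v=\sigma_v$. At an internal node, a supporting slope of a sum of convex piecewise linear functions is a sum of supporting slopes. So we can write $\sigma_v=\gamma_v+\sigma_{v1}$ with

$$\ell_v\in I_{\tilde g_v}(\gamma_v)\cap I_{G_{v0}\otimes G_{v1}}(\sigma_{v1}).$$

Put $\sigma_{v0}=\tau_{v1}$, and use (8) to divide $\ell_v$ between the children.

Set $\alpha_v=\tilde g_v^*(\gamma_v)$. Then $\tau_v=\alpha_v$ at a leaf, and $\tau_v=\alpha_v+\tau_{v0}$ elsewhere. For an arbitrary layout, induction shows that the sum of $\alpha_uq^{s_u}-\gamma_uq^{s_u+\ell_u}$ over the nodes $u$ of the subtree of $v$ telescopes to $\tau_vq^{s_v}-\sigma_vq^{s_v+\ell_v}$. At the root this is a constant $c$, independent of the layout.

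Let $\tilde\beta_v(x)=\tilde g_v(x)-\alpha_v+\gamma_vq^x\ge0$. We have shown that $\tilde F(\ell)-c=\sum_vq^{s_v}\tilde\beta_v(\ell_v)$, and likewise without tildes. All terms vanish for the constructed layout, so $c=\min\tilde F$ and (9) follows. The terms then vanish for every minimizer of $\tilde F$. The last assertion holds because $\tilde\beta_v$ is nonnegative, agrees with $\beta_v$ on $S$, and is affine in $q^x$ between mesh points. □

## 5 Optimizing a Block of Stages

A mesh point $x$ requires the value $E_{k-h}(x)$, which will be computed recursively at a cost that grows with $x$. We must therefore control the magnitudes of the mesh points as well as their number. Call $n$ *short* if $q^n\ge1/2$, and *long* otherwise.

**Proposition 4.** *For $1\le n\le N$, the value $E_k(n)$ and an optimal layout can be found by evaluating $d$ and $E_{k-h}$ on an adaptively chosen mesh $S$, using $(2^h\log N)^{O(1)}$ further operations. The mesh contains the leaf lengths of the layout, and*

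$$\sum_{x\in S}\left(x+\frac n{2^h}\right)^\kappa\le\Gamma n^\kappa,\qquad\Gamma=O(\log^3N), \tag{10}$$

*where $\kappa=1$ for short $n$ and $\kappa=2$ for long $n$. In particular, $|S|\le\Gamma2^{\kappa h}$.*

For $w\in\{1,2,4,\dots\}$ and an integer $i\ge0$, define the *stencil* $T(w,i)$ and its *size* by

$$T(w,i)=\{(i-2)w,(i-1)w,\dots,(i+2)w\}\cap[0,n],\qquad z(w,i)=(i+2)w+n/2^h.$$

The initial mesh consists of $n$ and all stencils with $i\le9$. It has $O(\log N)$ points.

Suppose that $\ell$ minimizes $\tilde F$. For each node $v$, let $w_v$ be the least power of two such that $T(w_v,i_v)\subseteq S$, where $i_v=\lfloor\ell_v/w_v\rfloor$. Call $v$ *open* if $w_v>1$. An open node *requests* the stencil

$$T_v=T(w_v/2,\ \lfloor2\ell_v/w_v\rfloor).$$

This stencil is not contained in $S$. Its index is thus at least $10$, and $i_v\ge5$. For open $v$, let $A_v\ge0$ be the minimum of $\beta_v$ over those of the two points $(i_v\pm2)w_v$ that lie in $[0,n]$. The left point always does.

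The next lemma shows that, for short $n$, one number $A_v$ controls both the gain that may be hidden near $\ell_v$ and the loss incurred by moving far from it.

**Lemma 5.** *If $v$ is not open, then $\beta_v\ge0$ everywhere. If $v$ is open, write $w=w_v$ and $i=i_v$. Then:*

*(a) $\beta_v(x)\ge0$ when $|x-iw|\ge w$;*

*(b) $\beta_v(x)\ge A_v$ when $|x-iw|\ge2w$;*

*(c) if $n$ is short, $\beta_v(x)\ge-4A_v$ for all $x$.*

**Proof.** By Lemma 4, $\beta_v$ vanishes at a mesh point $x_0$ with $i_vw_v\le x_0<(i_v+1)w_v$. At any other mesh point $x_1$ it is nonnegative. By convexity it is at least $\beta_v(x_1)$ everywhere beyond $x_1$, as seen from $x_0$. Applying this to the points of $T(w_v,i_v)$ proves (a), (b) and the assertion for $w_v=1$.

For (c) we may assume $|x-iw|<w$. Let $x_2=(i\pm2)w$ attain $A_v$, and let $x_1=(i\pm1)w$, with the same sign. Since $x_1$ lies between $x$ and $x_2$, convexity gives

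$$\beta_v(x)\ge(1+\theta)\beta_v(x_1)-\theta\beta_v(x_2)\ge-\theta A_v,\qquad\theta=\frac{|q^x-q^{x_1}|}{|q^{x_1}-q^{x_2}|}.$$

For short $n$, the differences $q^t-q^{t+1}$, $0\le t<n$, are within a factor $2$ of one another. As $|x-x_1|<2w$ and $|x_1-x_2|=w$, we have $\theta\le4$. □

Give each stencil an account, initially empty, and the *price* $z^\kappa$, where $z$ is its size.

**Algorithm 1. Optimization of a block.**

*Step 1.* Apply Lemma 4 to the current mesh. If the previous layout still minimizes $\tilde F$, keep that layout.

*Step 2.* Give each open node $v$ a payment rate. The rate is $A_v$ if $n$ is short, and the size of $T_v$ if $n$ is long. If no node has a positive rate, go to Step 4.

*Step 3.* Let all open nodes pay simultaneously, at these rates, into the accounts of the stencils they request, until some account reaches its price. Add the fully paid stencils to $S$, evaluate at the new points, and return to Step 1.

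*Step 4.* Add the leaf lengths of the current layout to $S$ and evaluate there. Return this layout and the value $\min\tilde F$.

**Proof of Proposition 4.** Each execution of Step 3 enlarges $S$, so the algorithm terminates. On reaching Step 4, all $\beta_v$ are nonnegative by Lemma 5. Then (9) gives $\min F\ge\min\tilde F$. Since $F\le\tilde F$, the returned layout $\ell^*$ and the returned value are optimal.

Call a stencil $T(w,i)$ with $i\ge10$ *useful* if $|\ell_v^*-iw|\le5w$ for some node $v$. In that case $w\le n$ and $(i+2)w\le2.4\,\ell^*_v$. Each node makes at most $11$ stencils of each scale useful. In every layout,

$$\sum_v(\ell_v+n/2^h)\le(h+3)n. \tag{11}$$

Hence the useful stencils have total size $Y=O(n\log^2N)$. The center of $T_v$ is within $w_v/2$ of $i_vw_v$, so

$$|\ell_v^*-i_vw_v|\le2w_v\quad\Longrightarrow\quad T_v\text{ is useful.} \tag{12}$$

A stencil contained in $S$ is never requested, so no account exceeds its price.

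Suppose first that $n$ is short. Apply (9) to $\ell^*$ in any round. The left side is at most $0$, and all factors $q^{s_v^*}$ lie in $[1/2,1]$. Lemma 5 and (12) give

$$0\ \ge\ \frac12\sum_{T_v\text{ not useful}}A_v\ -\ 4\sum_{T_v\text{ useful}}A_v,$$

where the sums run over open nodes. Thus at least one ninth of the money paid in each round goes to useful stencils. These absorb at most $Y$ in all, so the purchased stencils have total size at most $9Y$.

Now suppose that $n$ is long. We claim that some request is useful in every execution of Step 3. If $\min\tilde F>F(\ell^*)$, then (9) shows that $\beta_v(\ell_v^*)<0$ for some $v$. By Lemma 5 and (12), this node is open and its request is useful. If $\min\tilde F=F(\ell^*)$, the current layout minimizes all later approximations too, and Step 1 keeps it until the end. It therefore equals $\ell^*$, and every request is useful.

A requested stencil of size $z$ receives money at rate at least $z$ and has price $z^2$. It can thus be requested for a total duration of at most $z$. By the claim, the total duration of all payments is at most $Y$. The rate of node $v$ is at most $1.2\,\ell_v+n/2^h$, so the total rate is $O(n\log N)$ by (11). The squared sizes of the purchased stencils therefore sum to $O(n^2\log^3N)$.

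A stencil has at most five points, and each of them satisfies $x+n/2^h\le z$. The initial mesh and Step 4 contribute $O(n^\kappa\log N)$ to (10). This proves (10) in both cases. There are at most $|S|+1$ rounds, and Lemma 4 gives the time bound. □

## 6 Complexity Reduction by Recursion

Let $H=\lceil\sqrt{\log N\log\log N}\rceil$, and let $n_0\ge0$ be a parameter.

**Algorithm 2. Optimal MRQ design for an exponential source.**

*Step 1.* Tabulate $E_k(\ell)$, with minimizers, for all $k\le r$ and $\ell\le n_0$.

*Step 2.* Make the call $(r,N)$. A call $(k,n)$ returns $E_k(n)$. If $k=0$ or $n\le n_0$, it uses a query or the table. Otherwise the call is *active*. It runs Algorithm 1 with $h=\min\{H,k\}$, obtains each value $E_{k-h}(x)$ by a call $(k-h,x)$, and records the splits of the resulting layout.

Algorithm 1 evaluates all leaves of its final layout. Consequently the recorded splits and the table of Step 1 together contain a complete split table.

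**Proof of Proposition 2.** The recursion has depth at most $J=\lceil r/H\rceil$. Both $2^H$ and $\Gamma^J$ are $2^{O(\sqrt{\log N\log\log N})}$. We write $\lesssim$ for inequality up to a factor of this form. By Proposition 4, an active call has $\lesssim1$ children and takes $\lesssim1$ time apart from them. Step 1 takes $\lesssim n_0+1$ time. It remains to count the active calls.

Put $n_1=N/\Lambda$. A length $n\le N$ is short exactly when $n\le n_1$. Lengths do not increase along the recursion, so all ancestors of a long call are long, and all descendants of a short call are short.

By (10) with $\kappa=2$, there are at most $(\Gamma4^H)^j$ long calls at recursion depth $j$, and their squared lengths sum to at most $\Gamma^jN^2$. The number $L_j$ of active long calls at that depth therefore satisfies

$$L_j\lesssim\min\{4^{jH},\ \Lambda^2,\ N^2/n_0^2\}. \tag{13}$$

Terms with $n_0$ in the denominator are omitted when $n_0=0$. In the same way, (10) with $\kappa=1$ shows that the number of active calls in the subtree of a short call $(k,n)$ is

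$$\lesssim\min\{2^k,\ n/n_0\}\le\min\{2^k,\ n_1/n_0\}. \tag{14}$$

A topmost short call is either the root or a child of an active long call. We now make three choices of $n_0$.

First let $n_0=0$. By (13), $L_j\lesssim\Lambda2^{jH}$. By (14), the short subtrees attached to a long call at depth $j$ contain $\lesssim2^{r-jH}$ active calls. The total is $\lesssim\Lambda2^r$.

Next, if $\Lambda\le N^{1/3}$, let $n_0=\lceil\sqrt{\Lambda N}\rceil$. The number of active calls is

$$\lesssim\Lambda^2(1+n_1/n_0)=\Lambda^2+\Lambda N/n_0\le2\sqrt{\Lambda N}.$$

Both estimates also cover a short root, for which $\Lambda=1$.

Finally, if $\Lambda>N^{1/3}$, let $n_0=\lceil N^{2/3}\rceil>n_1$. All active calls are then long, and by (13) their number is $\lesssim N^{2/3}$.

Since $\sqrt{\Lambda N}\le N^{2/3}$ exactly when $\Lambda\le N^{1/3}$, the best of these choices gives the stated bound. □

## 7 The Preprocessing Step

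When $f$ is an arbitrary table, computing cell distortions becomes the dominant cost.

**Proof of Proposition 3.** For each of the $m$ possible fractional parts of a codeword, form the prefix sums of the weighted values of $f$ to its left and to its right. With the powers of $q$, these give the cost of any codeword inside any cell in constant time, after $O(mN)$ operations.

The largest optimal codeword $\mu(a,b]$ inside a cell is nondecreasing in $a$ and in $b$ ([14], [6, (46)]). Hence

$$\mu(0,\ell]\le\mu(0,\ell+1]\le\mu(1,\ell+1]=\mu(0,\ell]+1.$$

All values $d(\ell)$ and $\mu(0,\ell]$ can thus be found in $O(mN)$ time. Proposition 2 then produces a split table in $o(N)$ time, and its expansion takes $O(2^r)=O(N)$ time.

For the lower bound use the source of Section 3, with $W(1)=1$ and $N$ large. A codebook $Y$ of two codewords, with its nearest neighbor partition, has distortion $\sum_tf(t)\pi_Y(t)$. Here $\pi_Y(t)$ is the sum of $q^x$ over the symbols $x$ at distance $t$ from $Y$.

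By Lemma 1, $f_0$ has a unique optimal codebook $Y_0=\{y_1,y_2\}$. By that lemma and (3), all its arms are at least $N/40$. For $1\le t\le N/40$, the symbols at distance $t$ from $Y_0$ are therefore the four symbols $y_1\pm t$, $y_2\pm t$. No other codebook of two codewords has this set at distance $t$. Since $q$ is transcendental, $\pi_Y(t)\ne\pi_{Y_0}(t)$ for all $Y\ne Y_0$.

Let $f^\theta(0)=0$ and $f^\theta(t)=t^2+\theta$ for $t>0$. For large $\theta$ the optimal codebook is $\{1,2\}\ne Y_0$. So there is a least $\theta^*>0$ at which another codebook $Y_1$ ties with $Y_0$. Choose $\theta\in(0,\theta^*)$ so that the advantage of $Y_0$ over $Y_1$ is less than

$$\tfrac12\min_{1\le t\le N/40}|\pi_{Y_1}(t)-\pi_{Y_0}(t)|.$$

Then $Y_0$ is the unique optimum for $f^\theta$. For each $t$ in this range, changing the single value $f^\theta(t)$ by $1/2$ in the appropriate direction preserves monotonicity and makes $Y_1$ better than $Y_0$. As in the proof of Proposition 1, each of these $\lfloor N/40\rfloor$ values must be queried with probability at least $1/3$. □

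## 8 Conclusion

With unit-cost arithmetic and access to cell distortions, the worst-case complexity of optimal convex MRQ design for exponential sources with $\Lambda=N^{o(1)}$ is $\min\{2^r,\sqrt N\}\cdot N^{o(1)}$. This class includes all exponential sources whose probabilities are polynomially related. With access to the distortion function alone, and a fixed refinement of the reproduction grid, the factor $r$ can be removed from the $O(rN)$ bound and no further reduction is possible.

For unrestricted $\Lambda$, our bounds for Problem 1 are $\Omega(\sqrt N)$ and $N^{2/3+o(1)}$, and we have not closed this gap. We also do not know whether the subpolynomial factor in Proposition 2 can be made polylogarithmic.
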